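# Should the Tests Get Harder? Sharp Thresholds for Rewarding Honesty with Multi-Stage Selective Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-stage model of strategic classification of Huang, Alkarmi and Liu, an agent is promoted and demoted along a ladder of selective classifiers. The designer wants an agent that never games to do better in the long run than one that never improves. Existing designs make each test harder than the last, and we ask whether they should.

For the myopic agents of that model, we find the exact skill retention above which honesty can earn an unbounded multiple of what gaming earns, both for increasing ladders and for arbitrary ones. With retention $\gamma$, increasing ladders cannot achieve this once gaming is more than $1/(1-\gamma)$ times cheaper than improvement. Periodic ladders tolerate a cost ratio that is exponential in the sharpness of the classifier, and we prove a matching upper bound over all ladders. Finally, with hard-cutoff abstention, an infinite ladder of period three separates the two agents at every cost ratio. It does so in polynomial time, even when the agents are farsighted.

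## 1 Introduction

A person who faces a classifier can improve the quality being measured or game the measurement [4, 5]. A student, for instance, can learn the material or copy the answers. The two look alike on the day of the exam, and copying is cheaper. They differ afterwards, because part of what was learned remains.

Huang, Alkarmi and Liu [1] build a sequential model around this difference. An agent moves along a ladder of logistic classifiers that may promote it, demote it or abstain, and its true attribute depreciates over time. They compare a myopic agent that never games (NG) with one that never improves (NI), and give a sufficient condition on an increasing threshold sequence for NG to have the higher long-run utility. As they observe, the condition fails when gaming is much cheaper than improvement. Their companion paper [2] treats farsighted agents, again with tests of increasing difficulty. Appendix A discusses other related work.

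Increasing difficulty is a premise of both papers. We treat it as a design choice:

> *How cheap can gaming be if a ladder is still to put honest agents far ahead, and does the best ladder get harder as it goes up?*

A myopic agent exerts effort when its score lies in a window around the threshold, and it then moves to the upper end of that window. Cheaper effort widens the window at both ends. Under the abstention rule of [1], the lower end moves linearly in the inverse cost, but the upper end moves only logarithmically. We show that increasing ladders are limited by the lower end. Ladders that mix in very easy and very hard tests need only overcome the shift in the upper end.

The paper has three main results.

1. We determine the critical retention for increasing ladders (Theorem 4.1). It limits the cost ratio $K=c^+/c^-$ of improvement to gaming to $1/(1-\gamma)$.
2. We determine the critical retention over all ladders (Theorem 4.2). For the classifiers of [1] with large weight $\theta$ and reward $r$ per level, the critical ratio satisfies $\ln K\sim\frac{4\gamma}{1-\gamma}\cdot\frac{r\theta}{c^+}$. It remains exponential if thresholds must be nonnegative (Theorem 4.3 and Corollary 4.4).
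3. We show that a designer who also chooses the weight and the abstention rule can separate the agents at any $K$, in $O(K^2\log K)$ steps for fixed retention and patience (Theorem 5.1).

## 2 Problem Formulation

We use the model of [1], with thresholds of any sign and in any order. Attributes, efforts and thresholds are measured in log-odds units, which absorbs the common weight $\theta$ of the classifiers.

**Agent.** At time $t$ the agent has level $i_t\in\{1,\dots,I\}$ and attribute $x_t$, where $I\ge2$ and $(i_0,x_0)=(1,0)$. It chooses an effort $a_t\ge0$ and shows the feature $z_t=x_t+a_t$. The effort of NG is improvement, so $x_{t+1}=\gamma z_t$ with $\gamma\in(0,1)$. The effort of NI is gaming, so $x_t\equiv0$.

Level $i$ pays $ri$. Measured in units of $r$, effort $a$ costs agent $g\in\{\mathrm{NG},\mathrm{NI}\}$ the amount $a/\lambda^g$, where
$$\lambda^{\rm NG}=r\theta/c^+,\qquad \lambda^{\rm NI}=r\theta/c^-=K\lambda^{\rm NG},\qquad K>1 .$$

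**Classifier.** A *ladder* is a sequence of real thresholds $\mu_1,\dots,\mu_I$. The *margin* of feature $z$ at level $i$ is $u=z-\mu_i$. Let $\sigma$ be the sigmoid, $h$ the abstention function, and $\kappa(u)=1-h(\sigma(u))$. The agent is promoted or demoted by one level with probabilities
$$p^+(u)=\kappa(u)\sigma(u),\qquad p^-(u)=\kappa(u)\sigma(-u),$$
and otherwise stays. Demotion at level $1$ and promotion at level $I$ have no effect. The other levels are called *interior*.

Outside Section 5, we assume that $\kappa$ is continuous, even and nondecreasing in $|u|$, with limit $1$. We also assume that either $\kappa(0)>0$, or $h$ is the Gini rule $h(\eta)=4\eta(1-\eta)$ of [1], for which $\kappa(u)=\tanh^2(u/2)$.

**Agent policy.** Outside Section 5, both agents are *greedy*. At each step they maximize the conditional expectation of $i_{t+1}-a_t/\lambda^g$, with a fixed tie-breaking rule.

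**Long-term quantities.** Let $q_i^g$ be the long-run expected frequency of level $i$, and $f_i^g$ that of moves from $i$ to $i+1$. Limits are taken along any sequence of horizons on which they exist, and our results hold for every such sequence. The average level is $\hat\ell^g=\sum_i i\,q_i^g$.

Zero effort at level $i$ earns at least $r\max\{i-1,1\}\ge ri/2$. The long-run average utility of agent $g$ therefore lies between $r\hat\ell^g/2$ and $r\hat\ell^g$.

**Definition 2.1.** The *honesty premium* of a class of ladders is the supremum of $\hat\ell^{\rm NG}/\hat\ell^{\rm NI}$ over the class. A family of ladders with unbounded $I$ *sorts* the agents if there are $C,\varepsilon>0$ such that, throughout the family,
$$q_i^{\rm NI}\le Ce^{-\varepsilon i}\qquad\text{and}\qquad q_i^{\rm NG}\le Ce^{-\varepsilon(I-i)} .$$

The premium is infinite exactly when the ratio of long-run utilities is unbounded. Sorting implies an infinite premium. Below, $C$ denotes positive constants that may depend on $\kappa,\gamma,\lambda^{\rm NG},\lambda^{\rm NI}$, but not on the ladder or its length.

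## 3 Greedy Responses and the Reach of Honest Effort

### 3.1 The greedy window

The long-term analysis in [1] rests on the following form of the best response [1, Eq. (5)]. We need it only at interior levels.

**Assumption 3.1.** For each $g$ there are numbers $\underline w^g<0<\overline w^g$ such that, at an interior level $i$, the greedy agent raises its margin to $\overline w^g$ if $x-\mu_i\in[\underline w^g,\overline w^g)$, and exerts no effort otherwise.

This assumption is in force in Sections 3 and 4. For the Gini rule it holds whenever $\lambda^{\rm NG}\ge5$ (Appendix C.4). The windows do not depend on $\gamma$. Define
$$W=\overline w^{\rm NG}-\underline w^{\rm NG},\qquad \underline\delta=\underline w^{\rm NG}-\underline w^{\rm NI},\qquad \overline\delta=\overline w^{\rm NI}-\overline w^{\rm NG},\qquad \Gamma=\frac{\gamma W}{1-\gamma}.$$
Here $W$ is the largest honest effort at an interior level, and $\Gamma$ is the sum of what remains of that effort over all later steps.

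**Lemma 3.2.** $\overline\delta\ge0$ and $\underline\delta\ge(K-1)W$.

### 3.2 Comparing the agents level by level

The NI agent always shows the same feature $z_i^{\rm NI}$ at level $i$, so its level is a birth–death chain. The level of NG need not be Markov. However, $p^+(u)/p^-(u)=e^u$ regardless of abstention, and this gives a version of the detailed balance relation of [1] on every ladder.

**Lemma 3.3.** If an agent's margin at an interior level $i$ always lies in $[u,u']$, then $e^uf_{i-1}\le f_i\le e^{u'}f_{i-1}$.

It therefore suffices to compare sums of features. The next result does so for all ladders at once.

**Proposition 3.4.** Suppose $\Gamma<\underline\delta$. Every ladder has a set of levels $S$ and numbers $Z_i$ such that the feature of NG at level $i$ never exceeds $Z_i$, and
$$\sum_{i\in J}\big(Z_i-z_i^{\rm NI}\big)\le C+(2\Gamma-\overline\delta)\,|S\cap J|$$
for every interval $J$ of interior levels.

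The agent may revisit levels in any order, and effort at one level may bring another within reach. Proposition 3.4 says that each level in $S$ nevertheless contributes at most $2\Gamma$ to the honest agent elsewhere, while giving the gaming agent a lead of $\overline\delta$.

## 4 Rewarding Improvement in the Long Term

Define
$$\gamma_{\rm inc}=\frac{\underline\delta}{W+\underline\delta},\qquad \gamma_{\rm rat}=\frac{\overline\delta}{2W+\overline\delta}.$$
Then $\gamma>\gamma_{\rm inc}$ means $\Gamma>\underline\delta$, and $\gamma>\gamma_{\rm rat}$ means $2\Gamma>\overline\delta$.

### 4.1 Increasing thresholds

**Theorem 4.1.**

(a) If $\gamma>\gamma_{\rm inc}$, then strictly increasing ladders with nonnegative thresholds have an infinite honesty premium.

(b) If $\gamma<\gamma_{\rm inc}$, then $\hat\ell^{\rm NG}\le\hat\ell^{\rm NI}+C$ on every nondecreasing ladder.

The criterion compares two quantities that appear in [1]: the highest threshold $-\underline w^{\rm NI}$ that NI attempts, and the ceiling $\Gamma-\underline w^{\rm NG}$ for NG. By Lemma 3.2, $\gamma_{\rm inc}\ge1-1/K$. Case (b) therefore applies whenever $K>1/(1-\gamma)$, however sharp the classifier is.

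### 4.2 Arbitrary thresholds: ratchets

A *ratchet* is a ladder that repeats the block
$$\underbrace{-B,\ \dots,\ -B}_{n\text{ easy levels}},\qquad \underbrace{-\underline w^{\rm NG}}_{\text{work level}},\qquad \underbrace{B+b,\ \dots,\ B+b}_{n\text{ hard levels}} .$$

**Theorem 4.2.**

(a) If $\gamma>\gamma_{\rm rat}$, there are $n,b,B$ for which the ratchets sort the agents.

(b) If $\gamma<\gamma^*:=\min\{\gamma_{\rm inc},\gamma_{\rm rat}\}$, then $\hat\ell^{\rm NG}\le C\hat\ell^{\rm NI}$ on every ladder.

Consequently, the honesty premium of the class of all ladders is infinite for $\gamma>\gamma^*$ and finite for $\gamma<\gamma^*$.

For large $B$, nobody exerts effort at the interior easy or hard levels, so those classifiers see the true attribute. A unit of gaming at a work level counts once. A unit of improvement is still worth $\gamma^s$ at $s$ levels above, where it helps the agent pass a hard test. It is also worth $\gamma^s$ at $s$ levels below, where it guards against failing an easy one. In total it counts
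$$\sum_{s\in\mathbb Z}\gamma^{|s|}=\frac{1+\gamma}{1-\gamma}$$
times. The condition $\gamma>\gamma_{\rm rat}$ says that this multiple of the honest effort $W$ exceeds the gaming effort $W+\overline\delta$. Part (b) shows that, apart from the critical case, no design succeeds where increasing ladders and ratchets both fail.

Ratchets use negative thresholds, which [1] excludes. Most of the effect survives that restriction, in the sense that the tolerable cost ratio stays exponential.

**Theorem 4.3.** Let $L=\ln\frac{p^+(\gamma W)}{1-p^+(\gamma W)}$. If $\overline w^{\rm NG}+L>2\overline w^{\rm NI}$, then a family of periodic ladders with nonnegative thresholds sorts the agents.

### 4.3 How cheap can gaming be?

Let $K_{\rm inc}$, $K_{\ge0}$ and $K_{\rm all}$ be the suprema of the cost ratios at which the premium is infinite for nondecreasing, nonnegative and arbitrary ladders, respectively.

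**Corollary 4.4.** For the Gini rule, with $\gamma$ fixed and $\lambda=r\theta/c^+\to\infty$,
$$K_{\rm inc}\to\frac1{1-\gamma},\qquad \ln K_{\ge0}\ge(\gamma-o(1))\lambda,\qquad \ln K_{\rm all}=\frac{2\gamma}{1-\gamma}(2\lambda-1)+o(1).$$

The gap between increasing and arbitrary ladders is already large at $\lambda=5$, the value in the simulations of [1]. For the Gini rule and $K=10$, we have $W\approx8.75$, $\underline\delta\approx87.7$ and $\overline\delta\approx2.54$. An increasing ladder then needs retention above about $0.91$, whereas a ratchet needs about $0.13$.

## 5 A Fast Ratchet for Every Cost Ratio

The periodic ladders of Section 4 rely on rare classification outcomes, so they approach their long-run behavior extremely slowly. A different abstention rule removes both this delay and the limit on $K$.

Let $\tau=\ln3$ and $\kappa(u)=\mathbf 1\{|u|\ge\tau\}$. This is Chow's rule [9], abstaining exactly when the predicted probability lies in $(1/4,3/4)$. With a small weight $\theta$, agents stop exactly at the cutoff, so cheaper effort no longer buys a higher margin.

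Fix $c^-<c^+$, a bound $\bar\beta\in[0,1)$ on the discount factor, and a cutoff $\gamma_0\in(0,1)$. Consider the infinite ladder with
$$\theta=\frac{(1-\bar\beta)^3c^-}{2r},\qquad \omega=\frac{(1-\bar\beta)^4}{16K},\qquad 
\mu_i=\begin{cases}\omega-\tau,& 3\nmid i\quad(\text{work level}),\\ 2\tau+\gamma_0\omega,& 3\mid i\quad(\text{hard level}).\end{cases}$$
An agent now has a unit cost $c\in[c^-,c^+]$, a retention $\gamma\in[0,1)$ and a discount factor $\beta\in[0,\bar\beta]$. It maximizes its expected discounted utility. The NI agent is the case $\gamma=0$, and $\beta=0$ denotes the greedy agent.

**Theorem 5.1.** Every such agent has the same optimal behavior, which is almost surely unique. It raises its feature to $\omega$ at work levels and exerts no effort at hard levels. With $\epsilon=(\gamma-\gamma_0)\omega$ and an absolute constant $C_0$, the following hold.

(a) If $\gamma<\gamma_0$, then $\mathbb P(i_t=j)\le C_0e^{-|\epsilon|j/3}$ for all $t$ and $j$.

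(b) If $\gamma>\gamma_0$, the agent reaches level $2j$ in expected time at most $C_0j/\epsilon$. The probability that it ever returns to level $j$ afterwards is at most $C_0e^{-\epsilon j/3}$.

This ladder ranks agents by retention alone, whatever their cost and patience within the given ranges. To separate NI from an NG agent with retention $\gamma$, take $\gamma_0=\gamma/2$. Both agents then have $|\epsilon|=\gamma(1-\bar\beta)^4/(32K)$.

Choose $j$ to be a large multiple of $|\epsilon|^{-1}\ln(1/|\epsilon|)$. By Theorem 5.1 and Markov's inequality, at any given time after $O(|\epsilon|^{-2}\ln(1/|\epsilon|))$ steps, NG is above level $j$ and NI is below it with probability at least $0.99$.

At $\epsilon=0$ the promotion probabilities are $3/4,\,3/4,\,1/10$, those of Parrondo's fair game B [10]. Retained skill supplies the bias.

## 6 Conclusion and Limitation

We found the retention at which a ladder of selective classifiers can give honesty an unbounded long-run advantage. Requiring tests of increasing difficulty reduces the tolerable cost ratio from an exponential to a constant. Tests on which no agent finds effort worthwhile are useful because they reveal what earlier effort left behind.

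Like [1], we compare agents committed to one kind of effort. We do not claim that a discounting agent who is free to choose would improve at these cost ratios; see [2, Proposition 2.1] for the obstacle. The ratchets identify honest agents, but do not raise their attribute from one block to the next. We leave open the critical case $\gamma=\gamma^*$, the exact exponent of $K_{\ge0}$, and whether the time bound in Section 5 is optimal.

## Appendix A. Related Works

**Sequential strategic classification.** The closest work is [1], which supplies the model, the greedy window and the comparison of NG with NI. Its Theorem 4.3 is a sufficient condition for NG to do at least as well as NI on evenly spaced increasing ladders. We characterize when the advantage can be unbounded, over all ladders. The companion paper [2] studies which attributes a deterministic ladder can induce without gaming. Harris, Heidari and Wu [6] exploit accumulated effort in repeated regression. Cohen et al. [7] study manipulation against a pipeline of screens.

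**Abstention and audits.** Abstention in one-shot strategic classification is studied in [3], and explicit audits in [8]. Our designer has no audit technology. The idea of separating tests that create incentives from tests that measure is familiar in education [11, 12]. In a ratchet, one classifier plays both roles, depending on its threshold.

**Chains that amplify weak evidence.** Hellman and Cover [13] test hypotheses with a chain of states that moves only on extreme observations. Our ladders amplify evidence in a similar way, but the observations are chosen strategically. The period-three walk in Section 5 is Parrondo's [10].

## Appendix B. Supplementaries of Section 3

Write $d=p^+-p^-=\kappa(u)\tanh(u/2)$, which is strictly increasing. At an interior level, agent $g$ maximizes $G^g(u)=d(u)-u/\lambda^g$ over $u\ge x-\mu_i$.

Effort changes the expected next level by at most $2$, so every greedy effort is at most $2\lambda^{\rm NI}$. Hence every feature of either agent lies in $[0,X]$, where $X=2\lambda^{\rm NI}/(1-\gamma)$.

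### B.1 Auxiliary lemmas

Put $\nu_j=\sigma(\mu_j)$ for $1<j<I$, and $\nu_I=p^-(-\mu_I)$.

**Lemma B.1.** On every ladder:

(a) $C^{-1}\sigma(-\mu_i)q_i^g\le f_i^g\le C\sigma(-\mu_i)q_i^g$ for $i<I$ and both agents;

(b) $\nu_jq_j^g\le Cf_{j-1}^g$ for $j>1$ and both agents;

(c) $f_{j-1}^{\rm NI}\le C\nu_jq_j^{\rm NI}$ for $j>1$.

*Proof.* The numbers of upward and downward crossings of an edge differ by at most one. So $f_{j-1}$ is also the frequency of demotions from $j$. A margin $u$ at level $i$ is within $X$ of $-\mu_i$, so $\sigma(\pm u)$ is within a factor $e^X$ of $\sigma(\mp\mu_i)$. At levels below $I$, it therefore suffices to bound $\kappa(u)$ away from zero.

*Interior levels.* The chosen margin never lies in $(\underline w^g,\overline w^g)$, which gives the bound.

*Level 1.* Only the Gini rule needs an argument. There $G^g(0)=0$ and $(G^g)'(0)<0$. So $G^g$ is positive somewhere in the window, and hence $G^g(\overline w^g)>0$. The objective at level 1 is $p^+(u)-u/\lambda^g$. It is at least $G^g$, is continuous, and vanishes at $0$. Every margin in a fixed neighborhood of $0$ is thus worse than the larger margin $\overline w^g$, and is never chosen.

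*Level $I$.* Put $v=-\mu_I$. A greedy effort cannot increase the demotion probability, which proves (c). Part (b) is immediate if $\kappa(0)>0$ or $\nu_I=0$, so consider the Gini rule with $v\ne0$.

A positive effort ends at a margin with $(p^-)'(u)=-1/\lambda^g$. Since $(p^-)'(0)=0$, this forces $|u|\ge u_0$ for a constant $u_0>0$. Call a step at level $I$ *bad* if $|u|<\min\{u_0,|v|/2\}$. A bad step has no effort, and its attribute $u-v$ lies in $(|v|/2,3|v|/2)$. If $\gamma^{n_0}\le1/3$, at most $n_0$ consecutive steps are bad.

At every other step, $\kappa(u)\ge\min\{\kappa(u_0),\kappa(v)/4\}$, so $p^-(u)\ge\nu_I/C$. Each stay at level $I$ therefore has expected length at most $C(n_0+1)/\nu_I$. Stays begin with frequency $f_{I-1}$, which proves (b). ∎

Let $\rho(i)=\min\{i-1,I-i\}$.

**Lemma B.2.** Suppose $\Gamma<\underline\delta$, and fix an integer $D\ge0$ with $\Gamma+X\gamma^D\le\underline\delta$. Call level $i$ *central* if $\rho(i)>D$. If NG ever exerts effort at a central level, then NI exerts effort there too.

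*Proof.* For NG we have $x_t=\sum_{s=1}^t\gamma^sa_{t-s}$. Efforts at interior levels are at most $W$, and any effort at level $1$ or $I$ was made at least $\rho(i_t)$ steps ago. At a central level, this gives $x_t\le\Gamma+X\gamma^D\le\underline\delta$. If NG exerts effort there, then
$$\underline w^{\rm NI}\le\underline w^{\rm NG}-x_t\le-\mu_{i_t}<\overline w^{\rm NG}\le\overline w^{\rm NI},$$
where the last step is Lemma 3.2. ∎

### B.2 Proofs of the main results

**Proof of Lemma 3.2.** The point $\overline w^g$ maximizes $G^g$ on $[0,\infty)$. Adding the two optimality inequalities gives $\overline\delta\,(1/\lambda^{\rm NG}-1/\lambda^{\rm NI})\ge0$.

Next let $v=\overline w^{\rm NG}-KW<\underline w^{\rm NG}$. Then
$$d(\overline w^{\rm NG})-d(v)>d(\overline w^{\rm NG})-d(\underline w^{\rm NG})\ge W/\lambda^{\rm NG}=KW/\lambda^{\rm NI}.$$
So zero effort is not optimal for NI at margin $v$. Hence $\underline w^{\rm NI}\le v$, which is the second claim. ∎

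**Proof of Lemma 3.3.** The frequencies $f_i$ and $f_{i-1}$ are the long-run averages of $\mathbb E[\mathbf 1\{i_t=i\}p^+(u_t)]$ and $\mathbb E[\mathbf 1\{i_t=i\}p^-(u_t)]$, and $p^+(u_t)=e^{u_t}p^-(u_t)$. ∎

**Proof of Proposition 3.4.** Let $m_j=\mu_j+\overline w^{\rm NG}$. Start with $S=\emptyset$ and
$$Z_i=Z_i^0:=X\gamma^{\max\{\rho(i)-D,\,0\}} .$$
Note that $\sum_iZ_i^0\le C$. Repeat the following step for as long as possible.

> Choose a central level $j$ at which NI exerts effort and $m_j-W\le Z_j<m_j$. Add $j$ to $S$, and add $(m_j-Z_j)\gamma^{|i-j|}$ to every $Z_i$ simultaneously.

The step makes $Z_j=m_j$, and the $Z_i$ never decrease. So each level is chosen at most once, and the procedure stops. The inequalities $Z_{i\pm1}\ge\gamma Z_i$ hold initially and are preserved.

We show by induction that NG has $z_t\le Z_{i_t}$. Suppose $x_t\le Z_i$ with $i=i_t$, as is true at $t=0$. The bound on $z_t$ is clear if there is no effort. It is also clear if $i$ is not central, since then $Z_i\ge X$.

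Otherwise $m_i-W\le x_t\le Z_i$, and NI exerts effort at $i$ by Lemma B.2. Since the procedure has stopped, $Z_i\ge m_i=z_t$. In all cases $x_{t+1}\le\gamma Z_i\le Z_{i_{t+1}}$, which completes the induction.

For $i\notin S$ we have $z_i^{\rm NI}\ge0$. For $i\in S$ we have $z_i^{\rm NI}=m_i+\overline\delta$, and $Z_i-m_i$ consists only of increments from levels chosen later. Therefore
$$Z_i-z_i^{\rm NI}\le Z_i^0+W\sum_{j\in S\setminus\{i\}}\gamma^{|i-j|}-\overline\delta\,\mathbf 1\{i\in S\}.$$
Now sum over $i\in J$. Each $j\in S\cap J$ contributes at most $2\Gamma$ to the middle term. All $j\notin J$ together contribute at most $2W\gamma/(1-\gamma)^2$. ∎

## Appendix C. Supplementaries of Section 4

### C.1 Proof of Theorem 4.1

**(a)** Put $\mu_1=0$. For $i\ge2$, put $m_i=W(1+\gamma+\dots+\gamma^{i-2})$ and $\mu_i=m_i-\overline w^{\rm NG}$. The thresholds are nonnegative and increase strictly to $\Gamma-\underline w^{\rm NG}>-\underline w^{\rm NI}$.

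Beyond a fixed level, the interior margins of NI are below $\underline w^{\rm NI}<0$, and $\nu_j\ge1/C$. By Lemmas 3.3 and B.1(b), $q_j^{\rm NI}$ decays geometrically. Hence $\hat\ell^{\rm NI}\le C$.

Let $I\ge4$. The feature of NG at level 2 is always at least $m_2=W$. If its feature at level $i$ is at least $m_i$, its next attribute is at least $\gamma m_i=m_{i+1}-W$. Its feature at the next level $i'\le i+1$, if interior, is then at least $m_{i'}$.

So after a visit to level 2, the margin stays at least $w:=\overline w^{\rm NG}$ until an end of the ladder is reached. During that time $e^{-wi_t}$ is a supermartingale. Each visit to level 2 is therefore followed, with probability at least $p^+(w)(1-e^{-w})$, by $I-2$ steps with no return to level 2. This gives $q_2^{\rm NG}\le C/I$.

The margins are bounded. Lemmas 3.3 and B.1(a) now give $q_k^{\rm NG}\to0$ for each fixed $k$ as $I\to\infty$. Hence $\hat\ell^{\rm NG}\to\infty$.

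**(b)** Let $l$ be the highest level with $-\mu_l\ge\underline w^{\rm NI}$, or $l=1$ if there is none. At interior levels up to $l$, the margin of NI is at least $\overline w^{\rm NI}$. For $i<l$, Lemmas B.1(a) and 3.3 give
$$q_i^{\rm NI}\le Cf_i^{\rm NI}\le Ce^{-(l-1-i)\overline w^{\rm NI}} .$$
Thus $\hat\ell^{\rm NI}\ge l-C$.

By Lemma B.2, NG exerts effort only at levels that are at most $l$ or are not central. At distance $k$ from that set, its feature is at most $X\gamma^k$. These bounds sum to at most $C$ over the levels above $l$. At those levels $-\mu_j<\underline w^{\rm NI}<0$ and $\nu_j\ge1/C$. For $j>l$, Lemmas B.1(b) and 3.3 give
$$q_j^{\rm NG}\le Cf_{j-1}^{\rm NG}\le Ce^{(j-1-l)\underline w^{\rm NI}} .$$
Thus $\hat\ell^{\rm NG}\le l+C$. ∎

### C.2 Proof of Theorem 4.2

**(a)** Let $\Gamma_n=W\sum_{s=1}^n\gamma^s$. Choose $n$ with $2\Gamma_n>\overline\delta$ and $\gamma^nX\le W$. Then choose $b$ with
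$$\overline w^{\rm NI}<nb<\overline w^{\rm NG}+2\Gamma_n .$$
For large $B$, neither agent exerts effort at an interior easy or hard level.

*The NI agent.* Its margin at a work level is $\overline w^{\rm NI}$. Its margins over any $2n+1$ consecutive interior levels sum to $\overline w^{\rm NI}-nb<0$. For fixed $B$, Lemmas 3.3 and B.1(b) give the required decay of $q_i^{\rm NI}$.

*The NG agent.* We claim that its feature at every work level is exactly $W$. Its last effort, if any, was made at a work level, or at an end of the ladder at least $n$ steps earlier. By induction it arrives with attribute at most $W$, and it then moves to margin $w:=\overline w^{\rm NG}$. This proves the claim.

Let $j<j'$ be consecutive work levels. Let $F$ be the probability that, after a visit to $j$, the next visit to a work level is at $j'$. Let $R$ be the corresponding probability from $j'$ to $j$. By the claim, neither depends on the past or on $j$. The two kinds of passage alternate, so
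$$q_j^{\rm NG}F=q_{j'}^{\rm NG}R .$$

The direct upward path gives, as $B\to\infty$,
$$F\ge p^+(w)\prod_{s=1}^np^+(\gamma^sW-B-b)\prod_{s=n+1}^{2n}p^+(\gamma^sW+B)=(1+o(1))\,p^+(w)\,e^{\Gamma_n-nB-nb}.$$

A downward passage begins with a demotion from $j'$. It must then cross the $n$ easy levels without returning to $j'$. The direct crossing has probability at most $e^{-nB-\Gamma_n}$.

Any other crossing has $k$ promotions, $k'$ abstentions and $n+k$ demotions, with $(k,k')\ne(0,0)$. All its margins are at least $B$. These crossings have total probability at most
$$\sum_{(k,k')\ne(0,0)}3^{\,n+2k+k'}e^{-(n+k)B}\big(1-\kappa(B)\big)^{k'}=o(e^{-nB}).$$
Hence $R\le(1+o(1))\,p^-(w)\,e^{-nB-\Gamma_n}$, and
$$\liminf_{B\to\infty}F/R\ge e^{\,w+2\Gamma_n-nb}>1 .$$

Fix a large $B$ with $F>R$. The frequencies of the work levels then decay geometrically with distance from the top. By Lemmas 3.3 and B.1, every other level has at most a fixed multiple of the frequency of the work level in its block. This proves (a).

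**(b)** Here $\Gamma<\underline\delta$ and $2\Gamma<\overline\delta$. If $\nu_I=0$, Lemmas B.1 and 3.3 give $q_I^{\rm NI}=1$, and there is nothing to prove. Otherwise fix $i<j$ and put
$$U=\sum_{i<k<j}(z_k^{\rm NI}-\mu_k).$$
Lemma 3.3 and Proposition 3.4 give
$$f_{j-1}^{\rm NI}=e^Uf_i^{\rm NI},\qquad f_{j-1}^{\rm NG}\le Ce^Uf_i^{\rm NG}.$$
With $M=\sigma(-\mu_i)e^U/\nu_j$, Lemma B.1 turns these into $Mq_i^{\rm NI}\le Cq_j^{\rm NI}$ and $q_j^{\rm NG}\le CMq_i^{\rm NG}$. So $q_j^{\rm NG}q_i^{\rm NI}\le Cq_i^{\rm NG}q_j^{\rm NI}$ for all $i<j$. Therefore
$$\hat\ell^{\rm NG}=\sum_{i,j}j\,q_j^{\rm NG}q_i^{\rm NI}\le\sum_{i\ge j}i\,q_j^{\rm NG}q_i^{\rm NI}+C\sum_{i<j}j\,q_i^{\rm NG}q_j^{\rm NI}\le(1+C)\,\hat\ell^{\rm NI}.$$
The final assertion follows from (a), (b) and Theorem 4.1(a). ∎

### C.3 Proof of Theorem 4.3

Use work levels with threshold $-\underline w^{\rm NG}$, *review* levels with threshold $0$, and hard levels with threshold $B$. A block is one hard level followed by $n+1$ work levels alternating with $n$ review levels. Repeat the block, and end the ladder with a hard level. By hypothesis, for large $n$ we can choose $B>-\underline w^{\rm NI}$ with
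$$(2n+1)\overline w^{\rm NI}<B<(n+1)\overline w^{\rm NG}+nL .$$

The margins of NI over an interior block sum to $(2n+1)\overline w^{\rm NI}-B<0$.

The margin of NG is at least $-B$ at hard levels and at least $\overline w^{\rm NG}$ at work levels, where its feature is at least $W$. Both neighbors of a review level $i$ are work levels. Each stay at $i$ therefore starts with margin at least $\gamma W$, and ends in promotion with probability at least $p^+(\gamma W)$.

Stays begin with frequency $f_{i-1}+f_i$. Hence $f_i\ge p^+(\gamma W)(f_{i-1}+f_i)$, that is, $f_i\ge e^Lf_{i-1}$. Together with Lemma 3.3, this shows that $f^{\rm NG}$ grows across each interior block by a factor of at least $\exp((n+1)\overline w^{\rm NG}+nL-B)>1$. Lemma B.1 converts the bounds on $f^{\rm NI}$ and $f^{\rm NG}$ into those of Definition 2.1. ∎

### C.4 The Gini rule and the proof of Corollary 4.4

With $y=\tanh(u/2)$, the interior objective is proportional to $\lambda y^3-u$. Its derivative is $\frac32\lambda y^2(1-y^2)-1$. For $\lambda>8/3$ there are four critical points, given by
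$$y^2=\tfrac12\Big(1\pm\sqrt{1-8/(3\lambda)}\Big).$$
Two are local maxima: one negative, and one positive, which we call $\overline w$.

At $\lambda=5$ their values are $0.527\ldots$ and $0.715\ldots$, respectively. The derivative of each value with respect to $\lambda$ is $y^3$, so the positive maximum is the higher one for all $\lambda\ge5$. Assumption 3.1 follows, with $\underline w$ the point on the leftmost decreasing branch that has the same value as $\overline w$. As in [1], the tie at $\underline w$ is broken in favor of effort.

As $\lambda\to\infty$, the first-order condition gives $\overline w=\ln(6\lambda)+o(1)$ and $\lambda d(\overline w)=\lambda-1+o(1)$. The identity $\overline w-\underline w=\lambda(d(\overline w)-d(\underline w))$ first gives $\underline w\le-\lambda/2$ for large $\lambda$, and then $\overline w-\underline w=2\lambda-1+o(1)$.

Apply these estimates at $\lambda$ and $K\lambda$.

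- For fixed $K$, we get $\underline\delta/W\to K-1$. Theorem 4.1 and Lemma 3.2 give the limit of $K_{\rm inc}$.
- Uniformly in $K>1$, we get $\overline\delta=\ln K+o(1)$. Theorem 4.2 gives $\ln K_{\rm all}=2\Gamma+o(1)$.
- Since $1-p^+(u)\sim5e^{-u}$, we have $L=2\gamma\lambda+O(1)$. For large $\lambda$, Theorem 4.3 applies whenever $\ln K\le\gamma\lambda-\ln\lambda$. ∎

## Appendix D. Supplementaries of Section 5

Let $\mathbb E_\epsilon$ refer to the walk on $\{1,2,\dots\}$ that moves up with probability $3/4$ from work levels and $\sigma(-2\tau+\epsilon)$ from hard levels. Otherwise it moves down, or stays put if it is at level 1. The behavior described in Theorem 5.1 produces this walk, because it never triggers abstention and enters each hard level with attribute $\gamma\omega$.

### D.1 Auxiliary lemma

**Lemma D.1.** If $i_0$ is a work level, then
$$\Sigma_\epsilon:=\sum_{t\ge0}\beta^t\,\mathbb E_\epsilon[i_{t+1}-i_0]\ge\frac12-\frac{|\epsilon|}{2(1-\beta)^3}.$$

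*Proof.* First let $\epsilon=0$. Put $\psi(i)=\frac{14}{13},\frac{10}{13},0$ for $i\equiv1,2,0\pmod3$. A direct check shows that $i+\psi(i)$ is harmonic at every level above 1 and subharmonic at level 1.

The expected two-step displacements from the three residues are at least $\frac{27}{40},\frac1{40},-\frac3{10}$. The boundary only increases them. Each is at least the corresponding value of $\psi-\frac{10}{13}$. Hence, for all $t\ge0$,
$$\mathbb E_0[i_{t+2}]\ge\mathbb E_0[i_t+\psi(i_t)]-\tfrac{10}{13}\ge i_0+\psi(i_0)-\tfrac{10}{13}\ge i_0 .$$
Also $\mathbb E_0[i_1]\ge i_0+\frac12$. Thus $\Sigma_0\ge\frac12$.

For general $\epsilon$, write $\Sigma_\epsilon=(1-\beta)^{-1}\sum_t\beta^t\,\mathbb E_\epsilon[i_{t+1}-i_t]$. Since $\sigma'\le\frac14$, the two walks can be coupled to agree for $t+1$ steps except with probability $(t+1)|\epsilon|/4$. Their expected increments at time $t$ then differ by at most $(t+1)|\epsilon|/2$. Summing over $t$ proves the lemma. ∎

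### D.2 Proof of Theorem 5.1

Let $\lambda=r\theta/c$ and $H=(1-\beta)^{-2}$. The parameters satisfy
$$\frac{1-\beta}\lambda\ge2H,\qquad \frac\omega\lambda\le\frac{1-\beta}8,\qquad |\epsilon|\le\omega\le\frac{(1-\beta)^4}{16}.$$

Let $V(i,x)$ be the supremum of $\mathbb E\sum_t\beta^t(i_{t+1}-i-a_t/\lambda)$ from state $(i,x)$. The level changes by at most one per step, so $|V|\le H$. The Bellman equation is
$$V(i,x)=\frac x\lambda+\sup_{z\ge x}Q_i(z),\qquad Q_i(z)=-\frac z\lambda+\mathbb E\Big[\frac{i'-i}{1-\beta}+\beta V(i',\gamma z)\Big],$$
where $i'$ is the next level. The bracket is at most $H$ in absolute value, and $V(i,x)-x/\lambda$ is nonincreasing in $x$.

For $z'>z$, let $\Delta$ be the total variation distance between the laws of $i'$ under $z$ and $z'$. The two preceding facts give
$$Q_i(z')-Q_i(z)\le2H\Delta-\frac{1-\beta\gamma}{\lambda}(z'-z)\le2H\big(\Delta-(z'-z)\big).$$
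We always have $\Delta\le1$. If the classifier abstains at neither feature, then $\Delta\le(z'-z)/4$. Therefore
$$Q_i(z')<Q_i(z)\quad\text{if } z'-z>1,\text{ or if the classifier abstains at neither } z \text{ nor } z'. \tag{D.1}$$

*Hard levels.* With $x\le\omega$, the margin lies at least $\tau-\omega>1$ below the abstention band. By (D.1), zero effort is the unique optimal action.

*Work levels.* Let $x\le\omega$. By (D.1), every $z>\omega$ is strictly worse than $z=\omega$. Put $A=V(i,\omega)$. Following the stated behavior from $(i,\omega)$ and applying Lemma D.1 gives
$$A\ge\Sigma_\epsilon-\frac{\omega}{\lambda(1-\beta)}\ge\frac12-\frac1{32}-\frac18>\frac18 .$$

From $(i,x)$, choosing $z=\omega$ is worth $A-(\omega-x)/\lambda$. Choosing $z<\omega$ leads to certain abstention, and is worth at most $\beta\bar V$, where $\bar V=\sup_{x'\le\omega}V(i,x')$. Thus $\bar V\le\max\{A,\beta\bar V\}$, and so $\bar V\le A$. Since
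$$A-\omega/\lambda\ge A-(1-\beta)/8>\beta A,$$
the feature $z=\omega$ is uniquely optimal.

These actions keep $x_t\le\omega$. Since $V$ is bounded, they form an optimal policy, and every optimal policy follows them almost surely.

*The walk.* The margins over one period sum to $\epsilon$, and the probabilities of moving up and down are bounded away from zero. The reversible measure therefore satisfies $\pi_j\asymp e^{\epsilon j/3}$, with absolute constants. Stationarity of $\pi$ gives $\mathbb P(i_t=j)\le\pi_j/\pi_1$, which proves (a).

Now let $\epsilon>0$, and let $p_k$ be the probability of moving up from level $k$. The expected time to go from $k$ to $k+1$ is
$$\frac{1}{\pi_kp_k}\sum_{m\le k}\pi_m=O(1/\epsilon).$$
The probability of ever reaching $j$ from $2j$ is
$$\frac{\sum_{k\ge2j}(\pi_kp_k)^{-1}}{\sum_{k\ge j}(\pi_kp_k)^{-1}}=O(e^{-\epsilon j/3}).$$
This proves (b). ∎
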